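# Spike timing and the limits of rate-based bounds for extracellular serotonin

Claude

*Autonomous unpublished manuscript*

## Abstract

In the compartmental-reaction diffusion model of Pelz, Janušonis and Handy, the mean serotonin level lies between a Jensen bound and the level without reuptake. We ask how far the lower bound can be improved when the firing rates are known but the spike times are not. For every arrangement of varicosities and all stationary spike trains, reuptake lowers the mean by at most $e/(e-1)$ times as much as it does under independent Poisson firing at the same rates. This constant is optimal already for one varicosity, whereas the Jensen estimate of the same reduction can be too large by any factor.

We then allow varicosities to be assigned to fibers arbitrarily. For suitable uptake parameters and firing frequency, the lowest attainable mean level at the non-firing varicosities is NP-hard to approximate within any given constant factor, even for short Gaussian release pulses. For long plateau-shaped pulses, it is NP-hard to decide whether the Jensen bound is nearly attained or Poisson firing is already nearly optimal. Hence no polynomial-time bound improves the factor $e/(e-1)$ in general, unless P = NP.

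## 1 Introduction

Serotonergic fibers release their transmitter at varicosities, and transporters at the same sites remove it again. These transporters saturate [7]. Two pulses that reach a varicosity together therefore leave more serotonin behind than two pulses that arrive far apart. The reservoir that forms around non-firing varicosities, a measure of volume transmission, thus depends on when the fibers fire as well as on how often.

Pelz, Janušonis and Handy [9], building on the asymptotic theory of Pelz and Ward [10], model this system by well-mixed disks coupled through planar diffusion. Their Proposition 3.4 encloses the period-averaged steady state between two bounds that hold for all firing phases. The upper bound omits reuptake. The lower bound replaces the spikes by constant release and follows from Jensen's inequality. Their Appendix C extends it to Poisson firing. The lower bound is cheap to compute and accurate in their simulations, but it comes with no guarantee on its distance from the best possible bound.

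A related question has been studied in combinatorial optimization. For a monotone submodular set function, correlated sampling beats independent sampling by a factor of at most $e/(e-1)$. This was proved with Poisson clocks by Calinescu, Chekuri, Pál and Vondrák [2], and the ratio was named the correlation gap by Agrawal, Ding, Saberi and Ye [1]. Feige [4] showed that the same constant limits efficient algorithms for maximum coverage, and Khot, Lipton, Markakis and Mehta [8] extended this to allocation problems. We borrow the Poisson clock argument and the ideas of these reductions.

In this article we show that this constant also governs serotonin reuptake. Two things have to be established. First, reuptake is submodular in the spikes, despite the nonlinear feedback between varicosities. Second, identical varicosities coupled only by diffusion can realize the worst submodular examples. To our knowledge, neither the resulting lower bound nor the obstructions to improving it were known for this model. All results concern the PDE–ODE system itself and involve no small-radius approximation.

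Section 2 sets up the model. Section 3 proves the lower bound and the optimality of its constant. Section 4 constructs the hard fiber arrangements, and Section 5 discusses the scope of the results. Two auxiliary lemmas are proved in the appendices.

## 2 Model setup

### 2.1 Equations and firing patterns

Varicosities lie at points $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^2$ at mutual distances at least $1$. Each is surrounded by a closed disk $B_j$ of radius $\varepsilon<1/2$, and $\Omega$ is the exterior of these disks. Varicosity $j$ belongs to fiber $k(j)$. We call the map $j\mapsto k(j)$ the *wiring*. The paths of the fibers do not enter the equations, and we place no restriction on them.

With infinitely permeable disk boundaries, the non-dimensional model of [9] is

$$
\begin{aligned}
&\partial_tU=D\Delta U-\sigma U\ \text{ in }\Omega,\qquad U=c\,u_j\ \text{ on }\partial B_j,\\
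&u_j'=R_j(t)-g(u_j)+\int_{\partial B_j}D\,\partial_nU\,dS,\qquad g(u)=\frac{Vu}{K+u}.
\end{aligned}\tag{1}
$$

All parameters are positive, $U$ decays at infinity, and $n$ points out of the disk. We impose the boundary condition pointwise, which is the limit of the Robin condition in [9]. The release is

$$
R_j(t)=r\int\psi(t-s)\,\mu_{k(j)}(ds),
$$

where $\mu_k$ counts the spikes of fiber $k$. The *pulse* $\psi$ is any continuous probability density with $\psi(t)\le Ce^{-t^2/C}$ for some $C$. The choice in [9] is a centered Gaussian $\psi_\theta$ with small standard deviation $\theta$.

A *firing pattern* with rates $\mathsf f_k\ge0$ is a jointly stationary family $\mu=(\mu_k)$ of point processes with these intensities. Any dependence within or between fibers is allowed. We write $\Pi$ for independent Poisson firing. Periodic firing with a common frequency and arbitrary phases becomes a firing pattern after a common, uniformly random time shift. Its expectations are then period averages.

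### 2.2 The motion of one molecule

Collapse each disk $B_j$ to a point $j$ of mass $1/c$, and keep Lebesgue measure on $\Omega$. The linear part of (1) is generated by the form

$$
\int_\Omega\bigl(D|\nabla U|^2+\sigma U^2\bigr)
$$

on the functions in $H^1(\Omega)$ that are constant on each circle. This is a regular local Dirichlet form, so it defines a symmetric strong Markov process $X$ with continuous paths up to its lifetime [6]. The process is a Brownian motion with darning [3] that spends positive time at the collapsed disks. In $\Omega$ it has generator $D\Delta$ and is killed at rate $\sigma$. Until it leaves an open set, its law depends only on the geometry inside that set.

Define the symmetric matrices

$$
h_{ji}(t)=\mathbb P_i(X_t=j),\qquad G=\int_0^\infty h(t)\,dt .
$$

By the trace inequality, the spectrum of the form lies in $[\lambda,\infty)$ for some $\lambda>0$. Hence $h_{ji}(t)\le e^{-\lambda t}$. Duhamel's formula gives the long-time state of (1) as the nonnegative solution of

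$$
u=h*\bigl(R-g(u)\bigr),\qquad (h*y)(t)=\int_0^\infty h(s)y(t-s)\,ds,\qquad t\in\mathbb R.\tag{2}
$$

We consider locally integrable releases $R\ge0$ with $\int_{-\infty}^0e^{at}R(t)\,dt<\infty$ for every $a>0$. Every firing pattern produces such a release almost surely, and all convolutions below then converge absolutely.

Given a set $Z$ of varicosities and $b\ge0$, let $h^b$ and $G^b$ be the corresponding matrices when $X$ is also killed at rate $b$ while it is in $Z$. With $I_Z$ the coordinate projection, the resolvent identity reads

$$
h=h^b+b\,h^bI_Z*h=h^b+b\,hI_Z*h^b.\tag{3}
$$

It makes (2) equivalent to

$$
u=h^b*\bigl(R-g(u)+bI_Zu\bigr).\tag{4}
$$

The total time $T_Z$ that $X$ spends in $Z$ is finite, so

$$
b\sum_{i\in Z}G^b_{ji}=\mathbb E_j\bigl[1-e^{-bT_Z}\bigr]<1.\tag{5}
$$

## 3 Main results

### 3.1 Diminishing returns of reuptake

Put $\beta=V/K$ and $F(u)=\beta u-g(u)$. On $[0,\infty)$, the function $F$ is nonnegative, increasing, convex and $\beta$-Lipschitz. The next lemma transfers properties of $F$ to the whole system, by an induction familiar from the theory of directional convexity [12].

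**Lemma 3.1 (Dependence on the release).** *Equation (2) has exactly one nonnegative solution $u[R]$. The map $R\mapsto u[R]$ is increasing, and $R^{(m)}\uparrow R$ implies $u[R^{(m)}]\uparrow u[R]$. For all releases $R,R',R''$,*

$$
u[R+R'+R'']-u[R+R']\ \ge\ u[R+R'']-u[R].\tag{6}
$$

*For every firing pattern, $\mathbb E\,u[R]\ge u[\mathbb ER]$.*

*Proof.* Use (4) with $b=\beta$ and $Z=\{1,\dots,N\}$, and iterate:

$$
u^{(0)}=0,\qquad u^{(n+1)}=h^\beta*\bigl(R+F(u^{(n)})\bigr).
$$

The iterates increase. By (3) and $F(u)\le\beta u$, they stay below $h*R$, so they converge to a solution. Since $0\le g\le V$, the difference of two nonnegative solutions of (2) is bounded. By (5) and the Lipschitz bound on $F$, it vanishes.

Each iterate is increasing in $R$ and continuous along increasing sequences. Both properties pass to the supremum over $n$.

For (6), suppose that $a\le a',a''$ and $a'''-a'\ge a''-a$. Monotonicity and convexity give

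$$
F(a''')-F(a')\ge F(a'+a''-a)-F(a')\ge F(a'')-F(a).
$$

Thus (6) passes from one iterate to the next. The last claim follows by the same induction from $\mathbb EF(u^{(n)})\ge F(\mathbb Eu^{(n)})$. ∎

In particular, the solution of (1) started from zero at time $t_0$ increases to $u[R]$ as $t_0\to-\infty$. Define

$$
\bar u_j[\mu]=\mathbb E\,u_j(0),\qquad v=u[\mathbb ER],\qquad w=G\,\mathbb ER .
$$

Here $w$ is the mean without reuptake, and the constant vector $v$ solves $v=w-Gg(v)$. Lemma 3.1 gives

$$
v\le\bar u[\mu]\le w .
$$

These are the bounds of [9, Proposition 3.4], where $G$ is replaced by its small-$\varepsilon$ approximation.

### 3.2 A lower bound from Poisson firing

**Theorem 3.2 (Poisson comparison).** *For all positions, wirings and parameters, every firing pattern $\mu$ satisfies, at every varicosity $j$,*

$$
w_j-\bar u_j[\mu]\ \le\ \frac e{e-1}\,\bigl(w_j-\bar u_j[\Pi]\bigr),\tag{7}
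$$

*where $\Pi$ has the same rates as $\mu$. Equivalently,*

$$
\bar u_j[\mu]\ \ge\ \frac{e\,\bar u_j[\Pi]-w_j}{e-1}.
$$

*Proof.* For a configuration $\xi$ of spikes, let

$$
Q(\xi)=(h*g(u))_j(0)=(h*R)_j(0)-u_j(0).
$$

The first expression shows that $Q$ is bounded and increasing, with $Q(\varnothing)=0$. The second expression and (6) show that the gain $Q(\xi+z)-Q(\xi)$ from one further spike $z$ decreases as $\xi$ grows.

We now follow the Poisson clock argument of [2]. Let $\mu^n$ consist of the spikes of $\mu$ in $[-n,n]$, and let $\nu$ be its finite intensity measure on pairs (fiber, time). Let $\Pi_s$ be a Poisson process of intensity $s\nu$, independent of $\mu$, and put $y(s)=\mathbb EQ(\Pi_s)$. Differentiating the Poisson series and applying Campbell's formula to $\mu^n$ gives

$$
\begin{aligned}
y'(s)&=\int\mathbb E\bigl[Q(\Pi_s+z)-Q(\Pi_s)\bigr]\,\nu(dz)\\
&=\mathbb E\sum_{z\in\mu^n}\bigl[Q(\Pi_s+z)-Q(\Pi_s)\bigr]\\
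&\ge\mathbb E\bigl[Q(\Pi_s+\mu^n)-Q(\Pi_s)\bigr]\ \ge\ \mathbb EQ(\mu^n)-y(s).
\end{aligned}
$$

The first inequality follows by adding the spikes of $\mu^n$ one at a time. Since $y(0)=0$, we obtain $y(1)\ge(1-1/e)\,\mathbb EQ(\mu^n)$. Letting $n\to\infty$ and using Lemma 3.1 proves (7). ∎

Poisson firing is itself a firing pattern. So the right side of (7) exceeds the largest attainable reduction by a factor of at most $e/(e-1)\approx1.58$.

### 3.3 A single varicosity

**Proposition 3.3 (Optimality of the constant).** *Let $N=1$, and fix $D,\sigma,\varepsilon,c,r$ and any pulse.*

*(a) For suitable $V,K,\mathsf f$, periodic firing $\mu$ makes $(w-\bar u[\mu])/(w-\bar u[\Pi])$ arbitrarily close to $e/(e-1)$.*

*(b) For suitable $V,K,\mathsf f$, the ratio $(w-v)/\sup_\mu(w-\bar u[\mu])$ is arbitrarily large.*

*Proof.* By the spectral theorem, $h$ is the Laplace transform of a probability measure on $[\lambda,\infty)$. Hence $h(t+s)\le e^{-\lambda s}h(t)$, and $h(\tau)\ge h(1)^\tau$ for $\tau\ge1$.

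Fix a small $\eta>0$. For large $\tau$, put

$$
K=\eta rh(\tau),\qquad V=K/G,\qquad J=[-\eta\tau,(1+2\eta)\tau].
$$

The response to one spike without reuptake is $y=r\,h*\psi$. As $\tau\to\infty$,

$$
\int_{\mathbb R\setminus J}y\ \le\ r\int_{(1+\eta)\tau}^\infty h+rG\int_{|t|>\eta\tau}\psi\ =\ o(K).
$$

Since $u\le h*R$ and $g(u)\le V\min(1,u/K)$, every pattern with $\mathsf f\le1$ satisfies, uniformly,

$$
\mathbb E\,g(u(0))\le V\bigl(\mathbb P(\text{some spike lies in }-J)+o(1)\bigr).\tag{8}
$$

Recall also that $w-\bar u=G\,\mathbb Eg(u(0))$.

For (a), take $\mathsf f=1/\tau$. Periodic firing releases the amount $r$ in every interval of length $\tau$. Therefore $u\ge rh(\tau)-GV=K(1-\eta)/\eta$, and $g(u)\ge(1-\eta)V$ at all times. For Poisson firing, the probability in (8) is $1-e^{-1-3\eta}$. Let $\tau\to\infty$ and then $\eta\to0$.

For (b), take $\mathsf f=\eta/\tau$. For large $\tau$ we have $v\ge r\mathsf fG-GV\ge K(1-\eta)/\eta$, so $g(v)\ge(1-\eta)V$. For every pattern, the probability in (8) is at most $\eta(1+3\eta)$. Take the same limits. ∎

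## 4 Hard fiber arrangements

Proposition 3.3 leaves open whether another efficient method could locate the best bound more precisely. To rule this out, we encode hypergraphs in the wiring.

Consider a hypergraph on $M$ vertices whose edges all have $q$ vertices. Edges may be repeated. Call it *colorable* if its vertices can be given $q$ colors so that every edge contains all colors. Call it *$\delta$-spread* if every vertex set $A$ is disjoint from at least a fraction

$$
e^{-z}-\delta(1+z),\qquad z=q|A|/M,
$$

of the edges.

**Lemma 4.1 (Adapted from [4, 5, 8]).** *For every $\delta>0$ there is a $q\ge2$ for which it is NP-hard to distinguish colorable hypergraphs from $\delta$-spread ones.*

Appendix A proves this form of the result.

The vertices will be fibers that fire at a common rate $\mathsf f$. Fix a time interval $I$. Let $n_k$ be the number of spikes of fiber $k$ in $-I$, and put $n_E=\sum_{k\in E}n_k$ for an edge $E$. Then $\mathbb En_E=x:=q\mathsf f|I|$. If the hypergraph is $\delta$-spread, every firing pattern satisfies

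$$
\operatorname{avg}_E\ \mathbb P(n_E=0)\ \ge\ e^{-x}-\delta(1+x).\tag{9}
$$

Indeed, the set $A=\{k:n_k\ge1\}$ has $\mathbb Ez\le x$, and $e^{-z}-\delta(1+z)$ is convex and decreasing.

### 4.1 A row of cells

Fix an integer $p\ge2$ and radii $d\ge p$ and $\Lambda\ge2d$. A *cell* is an open disk of radius $\Lambda$ containing

- one silent (non-firing) varicosity at its center, and
- $p$ firing varicosities, equally spaced on the concentric circle of radius $d$.

We place copies of the cell along a line, with centers $3\Lambda$ apart. From now on, $Z$ is the set of centers. The firing varicosities of each cell belong to $p$ distinct fibers, all of rate $\mathsf f$. For a given number of cells, $v$ and $w$ do not depend on the wiring.

Degradation makes the cells nearly independent. The following estimate is proved in Appendix B.

**Lemma 4.2 (Range of a molecule).** *There is a nonincreasing function $\omega(\rho)\to0$, depending only on $D,\sigma,\varepsilon$, such that in every arrangement*

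$$
\mathbb P_j\bigl(X\text{ gets at least }\rho/2\text{ away from }\mathbf x_j\bigr)\le\omega(\rho),\qquad
\sum_{l:\,|\mathbf x_l-\mathbf x_j|\ge\rho}\mathbb P_l(X\text{ visits }j)\le\omega(\rho).
$$

We need two kernels that belong to a single cell.

**Arrival at the center.** Start $X$ at a firing varicosity. Let $\phi$ be the law of its first arrival time at the center, restricted to paths that have not left the cell. By symmetry, $\phi$ is the same for all firing varicosities. It increases with $\Lambda$, and its mass $|\phi|$ lies in $(0,1]$ because the cell is connected.

For $l\notin Z$ and $j\in Z$, let $\phi_{jl}(dt)$ be the probability that $X$, started at $l$, first enters $Z$ at $j$ and at time $dt$. Define

$$
\Phi_j=\sum_{l\notin Z}\phi_{jl}*R_l,\qquad S_j=\sum_{l\text{ in cell }j}R_l .
$$

A path that contributes to $\Phi_j$ but not to $\phi*S_j$ either starts in another cell or leaves cell $j$. Lemma 4.2 therefore gives

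$$
\phi*S_j\ \le\ \Phi_j\ \le\ \phi*S_j+(p+1)\,\omega(\Lambda)\sup_{l,t}R_l(t).\tag{10}
$$

**Residence at the center.** For $j\in Z$, let $h^b_{\rm loc}\le h^b_{jj}$ count only those paths that stay within distance $d/2$ of $\mathbf x_j$. Put

$$
\gamma_b=\int_0^\infty h^b_{\rm loc}>0,\qquad \kappa_b=h^b_{\rm loc}/\gamma_b .
$$

The strong Markov property gives $G^b_{jj}\le\gamma_b+\omega(d)G^b_{jj}$ and $G^b_{ji}\le\mathbb P_i(X\text{ visits }j)\,G^b_{jj}$. If $\omega(d)\le\eta<1$, it follows that

$$
\gamma_b\le G^b_{jj}\le\frac{\gamma_b}{1-\eta},\qquad \sum_{i\in Z\setminus\{j\}}G^b_{ji}\le\omega(\Lambda)\,G^b_{jj}.\tag{11}
$$

The resolvent identity for these paths gives $\hat h^b_{\rm loc}=\hat h^0_{\rm loc}/(1+b\hat h^0_{\rm loc})$ for the Laplace transforms. Hence $\hat\kappa_b\to1$ pointwise as $b\to\infty$, so $\kappa_b$ converges weakly to the unit mass at $0$.

The next lemma shows that a silent varicosity detects whether its influx exceeds $V$.

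**Lemma 4.3 (Threshold behavior).** *Let $\omega(d)\le\eta\le1/100$ and $j\in Z$.*

*(a) For every $b\ge0$,*

$$
u_j\ \ge\ \gamma_b\bigl(\kappa_b*\phi*S_j-(1+4\eta)V\bigr).
$$

*(b) If $\Phi_i(t)\le H_i$ for all $t$ and all $i\in Z$, then for every $m\ge0$,*

$$
u_j\ \le\ m+\sum_{i\in Z}G_{ji}\,\bigl(H_i-g(m)\bigr)_+ .
$$

*Proof.* For $l\notin Z$, stopping at the first entrance to $Z$ gives $h^b_{jl}=\sum_{i\in Z}h^b_{ji}*\phi_{il}$. Thus (4) becomes

$$
u_j=\sum_{i\in Z}h^b_{ji}*\bigl(\Phi_i-\Xi_i-g(u_i)+bu_i\bigr),\qquad \Xi_i=\sum_{l\notin Z}\phi_{il}*g(u_l).\tag{12}
$$

By Lemma 4.2, $0\le\Xi_i\le\eta V$.

For (a), keep only the term $h^b_{jj}*\Phi_j\ge\gamma_b\,\kappa_b*\phi*S_j$ among the positive terms. By (11), the negative terms total at most

$$
\frac{(1+\eta)^2}{1-\eta}\,V\gamma_b\le(1+4\eta)V\gamma_b .
$$

For (b), restrict all vectors and matrices to $Z$. By (12) with $b=0$, the numbers $a_i=\sup_tu_i(t)$ are finite. Taking $b=\beta$ gives $a\le G^\beta(H+F(a))$. Put $z=(H-g(m)\mathbf 1)_+$ and $a^*=m\mathbf 1+Gz$. Since $g(a^*)\ge g(m)\mathbf 1$, equations (3) and (5) give

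$$
G^\beta\bigl(H+F(a^*)\bigr)\le G^\beta(z+\beta Gz)+\beta m\,G^\beta\mathbf 1\le Gz+m\mathbf 1=a^* .
$$

Subtracting, we find $(a-a^*)_+\le\beta G^\beta(a-a^*)_+$. By (5), this forces $a\le a^*$. ∎

### 4.2 Arbitrary pulses

The first result applies in particular to the default values of $D,\sigma,\varepsilon,c,r$ and the Gaussian pulse of [9].

**Theorem 4.4 (No constant factor for the reservoir).** *Fix $D,\sigma,\varepsilon,c,r$ and any pulse. There are a cell and constants $V,\mathsf f,c_0>0$ such that, for every $K\in(0,c_0/9)$, it is NP-hard to distinguish between wirings of a row of cells for which*

1. *periodic firing at frequency $\mathsf f$, with suitable phases, keeps $u_j(t)\le9K$ for all $j\in Z$ and all $t$;*
2. *every firing pattern of rate $\mathsf f$ has $\operatorname{avg}_{j\in Z}\bar u_j\ge c_0$.*

*Proof.* **Choice of constants.** Take $p=2$ and $\eta=1/100$, and fix $d$ with $\omega(d)\le\eta$. Let $\phi_\infty$ be the increasing limit of $\phi$ as $\Lambda\to\infty$. Put

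$$
y=r\,\phi_\infty*\psi,\qquad H=\max y>0,\qquad V=\tfrac43H .
$$

The sum $\sum_{n\in\mathbb Z}\sup_{[n,n+1]}y$ is finite, because the same is true of $\psi$ and $\phi_\infty$ is a finite measure. We can therefore fix $\tau$ so large that

$$
\sum_{n\in\mathbb Z}y(t-n\tau)\le1.1H\quad\text{for all }t .
$$

Next fix $\Lambda$ so large that

$$
3\,\omega(\Lambda)\,r\sup_t\sum_n\psi(t-n\tau)\le0.1H,\qquad \max\,(r\,\phi*\psi)>0.9H .
$$

Since $\kappa_b$ concentrates at $0$, there are $b$ and an interval $I$ of positive length on which $r\,\kappa_b*\phi*\psi\ge0.9H$. Put $x=|I|/\tau$, and choose $\delta>0$ with

$$
\alpha:=x-1+e^{-x}-\delta(1+x)>0 .
$$

Take $q$ from Lemma 4.1 and set $\mathsf f=1/(q\tau)$. None of these choices involves $K$.

Given a hypergraph, create one fiber for each vertex. For each edge and each pair of its vertices, create a cell wired to these two fibers. This takes polynomial time.

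**Colorable case.** Let the fibers of color $i\in\{1,\dots,q\}$ fire at the times $(i+qn)\tau$, $n\in\mathbb Z$. The two fibers of any cell then fire on disjoint subsets of $\tau\mathbb Z$. By (10),

$$
\Phi_j\le1.2H=0.9V=g(9K)\qquad(j\in Z).
$$

Lemma 4.3(b) gives $u_j\le9K$.

**Spread case.** Let cell $j$ be wired to fibers $k$ and $k'$. Since $1.04V\le1.4H$ and $u_j\ge0$, Lemma 4.3(a) gives

$$
u_j(0)\ \ge\ \gamma_bH\bigl(0.9(n_k+n_{k'})-1.4\bigr)_+\ \ge\ 0.4\,\gamma_bH\,(n_k+n_{k'}-1)_+ .
$$

For each edge $E$,

$$
\sum_{\{k,k'\}\subset E}(n_k+n_{k'}-1)_+\ \ge\ n_E-1+\mathbf 1_{\{n_E=0\}} .
$$

To see this when $n_E\ge1$, keep only the pairs containing one fixed $k$ with $n_k\ge1$. Now take expectations, average over $E$ and apply (9). This yields case 2 with $c_0=0.4\,\gamma_bH\alpha/\binom q2$. ∎

### 4.3 Plateau pulses

Suppose that some pattern lowers $\bar u_j$ to a fraction $s$ of $w_j$. By Theorem 3.2, Poisson firing then leaves at most the fraction

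$$
s^+=s+\frac{1-s}{e}.
$$

We show that this entire gap is hard to resolve, for every $s$. The construction uses the smooth plateau pulse

$$
\psi=\tau^{-1}\mathbf 1_{[0,\tau]}*\psi_\theta,\qquad\text{for which}\qquad\sum_{n\in\mathbb Z}\psi(t-n\tau)=1/\tau.\tag{13}
$$

**Theorem 4.5 (The full gap is hard).** *Fix $D,\sigma,\varepsilon,c,r,\theta$, let $0\le s<1$, and let $0<\zeta<(s^+-s)/2$. There are a cell, a pulse (13) and constants $V,K,\mathsf f$ with the following properties.*

*(a) For every wiring of a row of cells and every $j\in Z$,*

$$
\Bigl|\frac{v_j}{w_j}-s\Bigr|\le\zeta,\qquad\Bigl|\frac{\bar u_j[\Pi]}{w_j}-s^+\Bigr|\le\zeta .
$$

*Moreover, periodic firing with suitable phases, depending on $j$, gives $\bar u_j\le(s+\zeta)w_j$.*

*(b) It is NP-hard to distinguish between wirings for which*

1. *a single choice of phases gives $\bar u_j\le(s+\zeta)w_j$ for all $j\in Z$;*
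2. *every firing pattern of rate $\mathsf f$ has $\sum_{j\in Z}\bar u_j\ge(s^+-\zeta)\sum_{j\in Z}w_j$.*

*Proof.* **Choice of constants.** Let $0<\eta\le1/100$. All constants implied by $O(\eta)$ will be absolute. Take $q$ from Lemma 4.1 with $\delta=\eta$, and set $p=q$. Fix $d$ with $\omega(d)\le\eta$, and then $\Lambda$ with

$$
(q+1)\,\omega(\Lambda)\le\eta|\phi| .
$$

Choose $\tau$ so large that the probability density $\kappa_0*\phi*\psi_\theta/|\phi|$ has mass at least $1-\eta$ on $[-\eta\tau,\eta\tau]$. Set

$$
\mathsf f=\frac1{q\tau},\qquad H=\frac{r|\phi|}\tau,\qquad V=(1-s)H,\qquad K=\eta^2\gamma_0H .
$$

Applying (10) to the constant release $\mathbb ER$ gives $H\le\mathbb E\Phi_i\le(1+\eta)H$. Since $w_j=\sum_{i\in Z}G_{ji}\,\mathbb E\Phi_i$, it follows from (11) that

$$
\gamma_0H\le w_j\le(1+4\eta)\gamma_0H.\tag{14}
$$

**Upper estimates.** Color the fibers with $q$ colors, and let color $i$ fire at the times $(i+qn)\tau$. By (13), every $R_l$ is at most $r/\tau$. So (10) gives $\Phi_i\le(q+1)H$ in every cell.

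If cell $j$ contains all colors, then $S_j\equiv r/\tau$ and $\Phi_j\le(1+\eta)H$. Apply Lemma 4.3(b) with $m=K/\eta$, for which $g(m)\ge(1-\eta)V$. Together with (11), this gives

$$
u_j\le\eta\gamma_0H+G_{jj}H\bigl(s+2\eta+(q+1)\omega(\Lambda)\bigr)\le\bigl(s+O(\eta)\bigr)\gamma_0H.\tag{15}
$$

For any one cell $j$, such a coloring exists in every wiring. Hence (15) also bounds $v_j$, and Theorem 3.2 gives $\bar u_j[\Pi]\le(s^++O(\eta))\gamma_0H$.

**Lower estimates.** Lemma 4.3(a) with $b=0$ and constant release gives $v_j\ge(s-4\eta)\gamma_0H$.

By the choice of $\tau$, we have $r\,\kappa_0*\phi*\psi\ge(1-\eta)H$ on $I=[\eta\tau,(1-\eta)\tau]$. Let $E$ be the set of fibers of cell $j$, so that $\mathbb En_E=1-2\eta$. Lemma 4.3(a) and $u_j\ge0$ give

$$
u_j(0)\ge\gamma_0H\Bigl((1-\eta)\,n_E-(1+4\eta)(1-s)\,\mathbf 1_{\{n_E\ge1\}}\Bigr).
$$

Every firing pattern therefore satisfies

$$
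\bar u_j\ge\gamma_0H\bigl(s+(1-s)\,\mathbb P(n_E=0)-O(\eta)\bigr).\tag{16}
$$

For Poisson firing, $\mathbb P(n_E=0)\ge1/e$. In view of (14), this proves (a) once $\eta$ is small enough.

**The reduction.** Given a hypergraph, create one fiber for each vertex and one cell for each edge. If it is colorable, (15) holds in all cells at once. If it is $\eta$-spread, (9) shows that $\mathbb P(n_E=0)$ averages at least $1/e-2\eta$ over the cells. Then (14) and (16) give case 2. ∎

### 4.4 Consequences for computable bounds

For a wired row of cells, write

$$
\mathcal W=\sum_{j\in Z}w_j,\qquad \mathcal S_*=\inf_\mu\sum_{j\in Z}\bar u_j[\mu].
$$

Thus $\mathcal S_*$ is the best lower bound on the total reservoir that the given rates permit.

**Corollary 4.6.** *Assume P ≠ NP.*

*(a) For every $C\ge1$ and every pulse, there are fixed parameters for which no polynomial-time algorithm computes from the wiring a number $L$ with $\mathcal S_*/C\le L\le\mathcal S_*$.*

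*(b) For every $1\le C<e/(e-1)$, there are fixed parameters and a plateau pulse for which no polynomial-time algorithm computes a number $L\le\mathcal S_*$ with $\mathcal W-L\le C(\mathcal W-\mathcal S_*)$.*

*Both statements also hold if the infimum is taken only over the phases of periodic firing.*

*Proof.* For (a), use Theorem 4.4 with $K<c_0/(9C)$. Then $L/|Z|\le9K$ in case 1 and $L/|Z|\ge c_0/C>9K$ in case 2.

For (b), use Theorem 4.5 with $s=0$. By (14), case 1 gives $L/|Z|\le2\zeta\gamma_0H$. For small $\zeta$, case 2 gives the strictly larger bound

$$
L/|Z|\ge\bigl(1-C(1-1/e+\zeta)\bigr)\gamma_0H .
$$

In both parts, a fixed rational threshold separates the cases. Case 1 uses periodic firing and case 2 covers all patterns, so the argument applies to either infimum. ∎

When the infimum is over all patterns, summing the bound of Theorem 3.2 over $Z$ gives a number $L$ that meets the requirement in (b) with $C=e/(e-1)$.

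## 5 Discussion

The Poisson mean determines, within the factor $e/(e-1)$, how much reuptake can lower the serotonin level under any timing of the spikes. It is found by simulating the model, with no search over spike times, although we have not analyzed the cost of that simulation. The Jensen bound carries no such guarantee. It may still be the better of the two bounds in a given tissue, so one should use their maximum.

Part of the obstruction in Section 4 needs no complexity assumption. Wirings in case 2 of Theorem 4.5 exist, since the reduction produces them from negative instances. In such a tissue, each silent varicosity can be brought close to its Jensen bound by suitable phases. Yet the required phases conflict, and over the whole row no pattern does appreciably better than independent Poisson firing. The same varicosities, wired differently, nearly attain the Jensen bound all at once. A bound that ignores the wiring, or that treats one varicosity at a time, cannot see this difference.

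Our examples are worst cases. They use specially chosen values of $V$, $K$ and $\mathsf f$, and Theorem 4.5 also uses long pulses. They do not contradict the close agreement found in [9] at physiological parameter values. The hardness results also allow fibers to cross, as they do in planar projections of tissue. We do not claim them for non-crossing fibers with a fixed minimum separation, which is the geometry described in [9]. Theorem 3.2 and Proposition 3.3 apply to that geometry as well, and whether it admits better efficient bounds remains open.

## Appendix A Proof of Lemma 4.1

The construction is a variant of Feige's coverage reduction [4]. It uses the color symmetry introduced by Feige, Halldórsson, Kortsarz and Srinivasan [5]; see also [8]. We rely on two published results.

- There is a $\vartheta>0$ for which it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a fraction $\vartheta$ of the edges monochromatic [5].
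- If a two-prover game has value at most $1-\vartheta/2$, its $\ell$-fold parallel repetition has value at most $a^\ell$. Here $a<1$ depends only on $\vartheta$ and the numbers of possible answers [11].

**The game.** Given a 5-regular graph, let $x$ range over $\ell$-tuples of edges and $y$ over $\ell$-tuples of vertices. Write $x\sim y$ if $y_i$ is an endpoint of $x_i$ for every $i$. Each $x$ has $2^\ell$ neighbors, and each $y$ has $5^\ell$.

A label of $x$ gives, separately for each $i$, two distinct colors from $\{1,2,3\}$ to the endpoints of $x_i$. There are $q=6^\ell$ such labels. A label of $y$ is an element of $\{1,2,3\}^\ell$. For $x\sim y$, restriction defines a $2^\ell$-to-one map $\pi_{xy}$ from the labels of $x$ onto those of $y$. Labels $a$ and $b$ *agree* if $\pi_{xy}(a)=b$.

For a graph of the second kind and $\ell=1$, every labeling disagrees on at least a fraction $\vartheta/2$ of the adjacent pairs. We can therefore fix $\ell$ so that, for all such graphs, every labeling agrees on at most a fraction $\delta^2$ of the adjacent pairs.

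**The hypergraph.** Its vertices are the pairs $(x,a)$, with $a$ a label of $x$. For each $y$ and each family of neighbors $x_b\sim y$, indexed by the labels $b$ of $y$, include the edge

$$
E=\bigcup_b\{(x_b,a):\pi_{x_by}(a)=b\}.
$$

The union is disjoint, so $|E|=3^\ell2^\ell=q$. Since $\ell$ is fixed, the construction takes polynomial time. A uniformly random edge corresponds to a uniform $y$ and independent uniform neighbors $x_b$.

**3-colorable graphs.** A proper coloring gives labels $a_x,b_y$ that agree on all adjacent pairs. The group $S_3^\ell$ of color permutations has $q$ elements, acts simply transitively on the labels of each $x$, and commutes with $\pi_{xy}$. Give the vertex $(x,\chi a_x)$ the color $\chi\in S_3^\ell$. For each $\chi$, the edge $E$ contains $(x_b,\chi a_{x_b})$ with $b=\chi b_y$. So the hypergraph is colorable.

**Graphs of the second kind.** For a vertex set $A$, put $A_x=\{a:(x,a)\in A\}$, so that $z=\mathbb E_x|A_x|$. Define

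$$
p_{yb}=\mathbb P_{x\sim y}\bigl(b\in\pi_{xy}(A_x)\bigr),\qquad z_y=\sum_bp_{yb},\qquad p_y=\max_bp_{yb}.
$$

Then $\mathbb E_yz_y\le z$. Since $1-p\ge e^{-p}(1-p^2)$ on $[0,1]$, the probability that $E$ misses $A$, given $y$, is

$$
\prod_b(1-p_{yb})\ \ge\ e^{-z_y}(1-z_yp_y)\ \ge\ e^{-z_y}-p_y .
$$

By convexity, $\mathbb E_ye^{-z_y}\ge e^{-z}$.

It remains to bound $\mathbb E_yp_y$. Label each $y$ by a maximizing $b$. Label each $x$ by a uniform element of $A_x$, or arbitrarily if $A_x$ is empty. Markov's inequality gives $\mathbb P_x(|A_x|>1/\delta)\le\delta z$. The expected fraction of agreeing pairs is therefore at least $\delta(\mathbb E_yp_y-\delta z)$. It is also at most $\delta^2$. Hence $\mathbb E_yp_y\le\delta(1+z)$, and the hypergraph is $\delta$-spread. ∎

## Appendix B Proof of Lemma 4.2

Let $\Omega'$ be the set of points at distance at least $1/2$ from every varicosity. The open disks of radius $1/2$ around the varicosities are disjoint. Between visits to $\Omega'$, the path of $X$ therefore stays in one of them. So a path from $j$ cannot pass through the annulus

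$$
\mathcal A_n=\{\mathbf x:3n\le|\mathbf x-\mathbf x_j|\le3n+2\},\qquad n\ge1,
$$

without visiting $\Omega'\cap\mathcal A_n$.

After its first such visit, and before it reaches $\mathcal A_{n+1}$, the path must travel a distance $1/2-\varepsilon$ as an ordinary Brownian motion killed at rate $\sigma$. It survives this with a probability less than $1$ that depends only on $D,\sigma,\varepsilon$. By the strong Markov property, it gets a distance $\rho$ away with probability at most $Ce^{-a\rho}$, where $C,a>0$ depend only on these parameters. This gives the first estimate.

At most $(2\rho+1)^2$ varicosities lie within distance $\rho$ of $\mathbf x_j$. Summing the exponential bound over the starting points gives the second estimate. ∎
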